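# On Caching and Model Multiplexing When Responses Are Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When a cache serves a large language model, a miss does not bring back the evicted object. It draws a new response of random length and quality. Zhu et al. (2023) conjectured that evicting by expected cost per size remains optimal for random lengths, and left random quality open. We disprove the conjecture and give algorithms that compete with the best policy that knows all future queries.

For lengths in $\{1,\dots,B\}$ and users who react to the responses, there is a sharp memory threshold at the harmonic number $H_B$. With $(1+\epsilon)H_B$ times the benchmark's memory, a simple algorithm has a competitive ratio independent of the cache size, the horizon and the unknown length distributions. With $(1-\epsilon)H_B$ times that memory, every algorithm has a ratio exponential in the cache size. For deterministic lengths, the threshold is $1$.

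For query streams fixed in advance, a memory factor of $1+\epsilon$ suffices. With $K$ models and arbitrary joint laws of length and quality, we obtain a ratio of $O(K/\epsilon^2)$ for horizons up to exponential in the cache size. We prove that a restriction on the horizon is necessary, and we give a version that learns the laws online.

## 1 Introduction

Caching responses and routing queries among several models are two basic ways to lower the cost of serving large language models (LLMs). Zhu et al. (2023) analyzed them jointly for responses of equal size that can be reused at no loss. The solution then separates: send each query to its cheapest model, and cache the queries with the largest frequency times cost.

Generated responses are not interchangeable, and their paper raises two questions about this. Its Appendix B conjectures that, for random sizes, it is optimal to evict the response with the least frequency times cost per realized size. Its conclusion asks how to cache responses of diverse qualities. Both questions involve effects that are absent from file caching:

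- **Eviction is irreversible.** A short or excellent response may take many calls to reproduce, so its value is not the cost of one call.
- **A miss can be an investment.** It may pay to discard the response to a valuable query in order to draw a better one.
- **Multiplexing affects the cache.** An expensive model may be the only source of a response worth keeping.

We compare an online policy with capacity $M$ to the optimal policy with capacity $L$ that knows the whole query stream. Suppose the possible sizes are $s_1<\dots<s_m=B$, and put $s_0=0$. The central quantity is

$$h=\sum_{j=1}^m\frac{s_j-s_{j-1}}{s_j}.$$

It equals $1$ for a single size, $2-1/B$ for sizes $\{1,B\}$, and $H_B\approx\ln B$ for sizes $\{1,\dots,B\}$. The table lists our results. Here $T$ is the horizon and $R$ bounds the number of size and quality pairs per query.

| Stream | What is random | Laws known | $M/L$ | Ratio | Theorem |
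|---|---|---|---|---|---|
| Interactive | Size | No | $(1+\epsilon)h$ | $\tilde O(Km/\epsilon)$ | 1 |
| Interactive | Size | Yes | $(1-\epsilon)h$ | at least $\frac14e^{\epsilon^2L/(8B)}$ | 2 |
| Fixed, $T\le e^{\epsilon^2L/(28B)}$ | Size and quality | Yes | $1+\epsilon$ | $O(K/\epsilon^2)$ | 3 |
| Fixed, unrestricted $T$ | Size in $\{1,2\}$ | Yes | below $33/32$ | $\Omega(L)$ | 4 |
| Fixed, $T\le e^{\epsilon^2L/(28B)}$ | Size and quality | No | $1+\epsilon$ | $\tilde O(KR^2/\epsilon^2)$ | 5 |

Section 2 sets up the model. Section 3 refutes the conjecture and establishes the threshold. Section 4 treats size and quality together. Each of these two sections begins with known distributions and then turns to online learning. The proofs are in the appendices.

### 1.1 Related work

**Caching for LLMs.** Liu et al. (2025) sharpened the learning bounds of Zhu et al. (2023). The closest work is by Yang et al. (2025), who give each query its own deterministic size and learn the best static knapsack. Atalar et al. (2026) study the loss from reusing a response for a similar query. We know of no earlier competitive analysis in which regeneration redraws the size or quality of the stored object.

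**Competitive caching.** For deterministic sizes, the Landlord algorithm is $M/(M-L+1)$-competitive (Young, 2002). It extends the bound of Sleator and Tarjan (1985) and the GreedyDual-Size rule of Cao and Irani (1997). Randomization gives $O(\log L)$ with no extra memory (Adamaszek et al., 2012). Theorems 2 and 4 show that both guarantees fail for random sizes. Levy et al. (2024) allow random fetching costs, with the fetched page itself unchanged.

**Techniques.** Algorithm 1 builds on Landlord's rent accounting. Theorem 2 combines an equal-revenue distribution with a multiscale adversary in the spirit of Meyerson (2005). Theorem 4 encodes constraints by repeated requests, as in Bansal et al. (2021), and eliminates hidden states at random, as in lower bounds for task systems (Borodin et al., 1992).

Algorithm 2 prices capacity, following Whittle (1988), and runs mirror descent for each query, following work on task systems (Bubeck et al., 2019; Coester and Lee, 2019). Bansal and Coester (2021) use a quadratic regularizer and a one-sided potential for an allocation problem. In those works an algorithm chooses its next state. Here it can only resample, as in Weitzman's (1979) search model, and our ratio does not depend on the number of states.

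## 2 Formulation

### 2.1 Caching with regeneration

There are a finite query set $\mathcal Q$ and $K$ models. A response $r$ has a positive integer size $s(r)\in\{s_1,\dots,s_m\}$. It also has a loss $\ell(r)\ge0$, which is paid whenever it is reused. We call $(s(r),\ell(r))$ its *type*.

A call to model $k$ on query $q$ returns an independent response from a finitely supported law $\mu_{k,q}$. The call has known expected cost $c_k(q)>0$, which includes any dissatisfaction with the fresh response.

The cache starts empty. Round $t=1,\dots,T$ proceeds as follows.

1. A query $q_t$ arrives, and the policy may discard cached responses.
2. If a response $r$ to $q_t$ is cached, it is served at cost $\ell(r)$. Otherwise the policy calls one model $k$ at cost $c_k(q_t)$, serves the result, observes its type, and may insert it.
3. The policy discards responses so that the total size is within its capacity.

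We write $\mathsf{cost}$ for the total cost. Our algorithms use the multiplexer that spends equally on all models:

$$\pi_k(q)=\frac{1/c_k(q)}{\sum_{k'}1/c_{k'}(q)},\qquad \nu_q=\sum_k\pi_k(q)\mu_{k,q},\qquad \bar c(q)=\sum_k\pi_k(q)c_k(q).$$

A *mixed call* draws its model from $\pi(q)$. It has response law $\nu_q$ and expected cost $\bar c(q)$. For every $k$,

$$\bar c(q)/\pi_k(q)=Kc_k(q).\tag{1}$$

### 2.2 Streams and the benchmark

For $\sigma=(q_1,\dots,q_T)$, let $\mathsf{OPT}_L(\sigma)$ be the least expected cost of a policy with capacity $L$ that knows $\sigma$ and all the laws. This policy draws its own responses and does not foresee them.

A stream is *fixed* if it is chosen in advance. Results for fixed streams cover the i.i.d. queries of Zhu et al. (2023) by conditioning on $\sigma$. A stream is *interactive* if $q_t$ may depend on everything that happened before round $t$. We then compare $\mathbb E[\mathsf{cost}]$ with $\mathbb E[\mathsf{OPT}_L(\sigma)]$, as for the adaptive offline adversary of Ben-David et al. (1994).

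## 3 Optimal Caching with Random Sizes

In this section all losses are zero.

### 3.1 Population setting

Let the queries be i.i.d. from a known distribution $P$. The conjectured rule inserts each new response. It then evicts in increasing order of $P(q)\min_kc_k(q)/s$, where $s$ is the realized size, until the cache fits.

**Proposition 1.** *Let $B\ge2$ and $L\ge2B$. There is an instance with one model, sizes $\{1,B\}$ and uniform i.i.d. queries in which an online policy with capacity $L$ has expected cost at most $2L^2(B+1)$ for every $T$. With any capacity $M\le B(L-B)$, the conjectured rule has expected cost at least $(T-L^2)/(2L)$.*

The proof is in Appendix A. The rule locks in long responses to valuable queries and never redraws them. It fails even when $B\ll L$ and it has almost $B$ times the memory. For these sizes, any memory factor above $2-1/B$ suffices, as we show next.

### 3.2 Finite sample setting: Online learning

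Define $\tau_j=1/s_j-1/s_{j+1}$ for $j<m$, and $\tau_m=1/s_m$. Then

$$\sum_{i\ge j}\tau_i=\frac1{s_j},\qquad\sum_is_i\tau_i=h.\tag{2}$$

---

**Algorithm 1: Layered GreedyDual**

1. Give each query $q$ accounts $w_1(q)=\dots=w_m(q)=0$.
2. In round $t$, if $q_t$ is cached, serve it and continue.
3. Otherwise make a mixed call, serve the response and insert it. Add $\bar c(q_t)\tau_j$ to $w_j(q_t)$ for every $j$.
4. While the total size exceeds $M$, run a clock. Each cached response, for query $q$ and of size $s_j$, drains the first nonzero account among $w_j(q),\dots,w_m(q)$ at unit rate. Evict it when all these accounts are zero.

---

The accounts persist after eviction, like frequency counters. Every call saves some credit that only a shorter response can spend. A rare short response therefore inherits credit from all the calls made to find it, and no probability has to be estimated.

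**Theorem 1.** *Let $\epsilon\in(0,1]$ and $M\ge(1+\epsilon)hL$. On every instance and every interactive stream, Algorithm 1 satisfies*

$$\mathbb E[\mathsf{cost}]\le\frac{4Km}{\epsilon}\ln\Big(\frac{4em}{\epsilon}\Big)\,\mathbb E[\mathsf{OPT}_L(\sigma)].$$

The factor $h$ cannot be improved, even by a randomized policy that knows the laws.

**Theorem 2.** *Fix any set of sizes. Let $\epsilon\in(0,1)$, $L\ge2B/\epsilon$ and $M\le(1-\epsilon)hL$. There are an instance with one model and an interactive stream with the following property. Every policy with capacity $M$ has $\mathsf{cost}\to\infty$ and, for all large $T$,*

$$\mathbb E[\mathsf{cost}]\ge\frac14\exp\Big(\frac{\epsilon^2L}{8B}\Big)\,\mathbb E[\mathsf{OPT}_L(\sigma)].$$

*The stream depends only on the sizes of the served responses and on which requests were hits.*

The proofs are in Appendices B and C. As $M/L$ crosses $h$, the optimal ratio drops from exponential in $L$ to a constant. Since the cost diverges in Theorem 2, an additive constant does not help. The construction is a worst case, with widely separated costs and probabilities.

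## 4 Caching and Model Multiplexing with Random Sizes and Qualities

We now allow arbitrary losses and consider fixed streams. Routing to the cheapest model can then have an unbounded ratio. For example, take one query, a cheap model whose responses have loss equal to its cost, and a dearer model whose responses have loss zero.

### 4.1 Population setting

Assume that the laws are known. For each query, represent an empty slot by a symbol $\varnothing$, with $s(\varnothing)=0$ and $\ell(\varnothing)=\min_kc_k(q)$. Let $\rho_q$ be the law that gives $\varnothing$ with probability $1/2$ and a draw from $\nu_q$ otherwise. Write $\langle f\rangle$ for the mean of $f$ under $\rho_q$.

We describe the law of the slot by its density $f$ with respect to $\rho_q$. A *step with cost* $g\ge0$ replaces $f$ by

$$f'=(f+\delta-g)_+,\qquad\text{where }\delta\ge0\text{ is chosen so that }\langle f'\rangle=1.\tag{3}$$

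This is mirror descent with the $\chi^2$ divergence from $\rho_q$. The geometry suits regeneration, because raising the density by up to $\delta$ on all types at once takes only $\delta$ draws in expectation.

---

**Algorithm 2: Joint caching, regeneration and multiplexing**

1. Set $f_q=2\cdot\mathbf 1_{\varnothing}$ for all $q$, and $M'=(1+\epsilon/2)L$.
2. *Service step.* In round $t$, update $f_{q_t}$ with cost $g=\ell/\bar c(q_t)$.
3. *Storage step.* Update every $f_q$ with cost $g=\lambda_ts/\bar c(q)$. Here $\lambda_t\ge0$ is the least price for which the new densities satisfy $\sum_q\langle f_qs\rangle\le M'$.
4. Let the slots follow their densities independently, by rejection sampling. Postpone each required call to the next request for that query, and leave the slot empty meanwhile.

---

Appendix D specifies line 4, including the handling of overflow, and proves the next theorem. The capacity constraint holds in every run.

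**Theorem 3.** *Let $\epsilon\in(0,1]$ and $M\ge(1+\epsilon)L$. On every instance and every fixed stream, Algorithm 2 satisfies*

$$\mathbb E[\mathsf{cost}]\le\Big(\frac{350K}{\epsilon^2}+T^2e^{-\epsilon^2L/(14B)}\Big)\mathsf{OPT}_L(\sigma).$$

The second term is at most $1$ when $T\le e^{\epsilon^2L/(28B)}$. The first does not depend on the number of queries, the costs, or the rarity of good responses. Randomization thus removes the factor $h$ for exponentially many rounds. The next theorem shows that some limit on the horizon is necessary.

**Theorem 4.** *Let $L$ be a multiple of $32$ and $M<33L/32$. There is an instance with one model, unit costs, zero losses and sizes $\{1,2\}$ with the following property. For every policy with capacity $M$, some fixed stream $\sigma$ of length $2^{O(L)}$ has*

$$\mathbb E[\mathsf{cost}]\ge\frac{L}{3072}\,\mathsf{OPT}_L(\sigma).$$

The proof is in Appendix E.

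### 4.2 Finite sample setting: Online learning

When the laws are unknown, each query runs through its own epochs $e=1,2,\dots$, with $n_e=2^{e+2}$.

---

**Algorithm 3: Learning the response laws**

1. *Calibration.* At the start of epoch $e$ for $q$, empty its slot. Serve the next $n_e$ requests for $q$ by mixed calls, without caching. Let $\hat\nu_e$ be the empirical law of their types.
2. From the next round, include $q$ in lines 2 and 3 of Algorithm 2. Use $\hat\nu_e$ in place of $\nu_q$, and start from $f_q=2\cdot\mathbf 1_\varnothing$.
3. Simulate a target type that follows $f_q$, and keep a response only while its type equals the target. On a miss, call the cheapest model if the target is $\varnothing$, and make a mixed call otherwise.
4. End the epoch after the first round in which its values of $\delta$ sum to at least $n_e$.

---

**Theorem 5.** *Suppose each $\nu_q$ is supported on at most $R$ types. Let $\epsilon\in(0,1]$ and $M\ge(1+\epsilon)L$. For a universal constant $C$ and every fixed stream, Algorithm 3 satisfies*

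$$\mathbb E[\mathsf{cost}]\le\Big(\frac{CKR^2\ln(2/\epsilon)}{\epsilon^2}+T^2e^{-\epsilon^2L/(14B)}\Big)\mathsf{OPT}_L(\sigma).$$

The proof is in Appendix F. The algorithm knows neither $R$ nor $T$. The bound has no additive learning cost and needs no lower bound on the probability of a type.

## 5 Conclusions

Random response sizes raise the memory factor needed for constant-competitive caching from $1$ to exactly $h$. On fixed streams, randomization avoids this overhead for exponentially long and also handles random quality. Several questions remain:

- What is the optimal ratio above the threshold? We do not claim that the dependence on $\epsilon$, $m$ or $R$ is tight.
- What is the threshold for fixed streams of unlimited length? For sizes $\{1,2\}$, Theorems 1 and 4 place it between $33/32$ and $3/2$.
- What is possible when quality is seen only through noisy user feedback?

## References

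A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke. An $O(\log k)$-competitive algorithm for generalized caching. *SODA*, 2012.

B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong. Continuous semantic caching for low-cost LLM serving. arXiv:2604.20021, 2026.

N. Bansal and C. Coester. Online metric allocation. arXiv:2111.15169, 2021.

N. Bansal, J. Naor, and O. Talmon. Efficient online weighted multi-level paging. *SPAA*, 2021.

S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 1994.

A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 1992.

S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SODA*, 2019.

P. Cao and S. Irani. Cost-aware WWW proxy caching algorithms. *USITS*, 1997.

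C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. *COLT*, 2019.

O. Levy, N. Touitou, and A. Rosenberg. Online weighted paging with unknown weights. *NeurIPS*, 2024.

X. Liu, X. Dai, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen. Offline learning for combinatorial multi-armed bandits. *ICML*, 2025.

A. Meyerson. The parking permit problem. *FOCS*, 2005.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.

M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

H. Yang, H. Xie, D. Lian, and E. Chen. LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference. arXiv:2509.15515, 2025.

N. E. Young. On-line file caching. *Algorithmica*, 2002.

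B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan, and J. Jiao. On optimal caching and model multiplexing for large model inference. arXiv:2306.02003, 2023.

# Appendix

We use Bernstein's inequality in the following form. If $Z$ is a sum of independent variables in $[0,B]$ and $\mathbb EZ\le u$, then for $x>0$,

$$\mathbb P(Z\ge u+x)\le\exp\Big(-\frac{x^2}{2B(u+x/3)}\Big).\tag{4}$$

## A Proof of Proposition 1

Take $L$ equally likely queries. Of these, $L-B$ are expensive, with cost $B+1$, and $B$ are cheap, with cost $1$. A response has size $1$ with probability $1/(2L)$, and size $B$ otherwise.

The policy that keeps exactly the responses of size $1$ fits in capacity $L$. It makes at most $2L$ calls per query in expectation, which gives the first claim.

The conjectured rule ranks every expensive response above every cheap one, since $(B+1)/B>1$. With probability at least $1/2$, independently of the stream, the first response to each expensive query has size $B$. Condition on this event.

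Once all expensive queries have arrived, their responses always occupy more than $M-B$. If none has been evicted, they occupy $B(L-B)\ge M$. Otherwise, just before the latest such eviction, they were alone in the cache and occupied more than $M$.

From then on, at most $B-1$ cheap responses are cached, so each round costs at least $1/L$ in expectation. The expected time for all expensive queries to arrive is at most $L^2$, and the bound follows. $\square$

## B Proof of Theorem 1

Let $A$ be the sum of $\bar c(q_t)$ over the algorithm's calls, so that $\mathbb EA=\mathbb E[\mathsf{cost}]$. Let $\lambda_t$ be the time for which the clock runs in round $t$, and let $\Lambda=\sum_t\lambda_t$.

While the clock runs, the cached sizes sum to more than $M$. A response that drains account $i$ has size at most $s_i$. Account $i$ receives $\tau_iA$ in total over all queries, so (2) gives

$$M\Lambda\le\sum_is_i\tau_iA=hA.\tag{5}$$

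**Unlucky calls.** Put $\kappa=\ln(4m/\epsilon)$ and $F_j(q)=\nu_q(s\le s_j)$. When $F_j(q)>0$, let $d_j(q)=\lceil\kappa/F_j(q)\rceil$. A call on $q$ is *unlucky* if, for some such $j$, the preceding $d_j(q)$ calls on $q$ all returned sizes above $s_j$. Let $U$ be the part of $A$ due to unlucky calls.

Draw the successive responses to each query in advance. If call $v+d_j(q)$ on $q$ is made and is unlucky for $j$, then call $v$ was made, and responses $v,\dots,v+d_j(q)-1$ all exceed $s_j$. These two events are independent, even for an interactive stream. The second has probability at most $e^{-\kappa}$. Summing over $q$, $v$ and $j$ gives

$$\mathbb EU\le me^{-\kappa}\,\mathbb EA=\tfrac\epsilon4\,\mathbb EA.\tag{6}$$

**Charging to the benchmark.** Fix the algorithm's entire run, and run an optimal policy for $\sigma$ with fresh randomness. Consider one of its calls, made on $q$ in round $a$ and returning size $s_j$. Let $b$ be the last round in which this response is served. It serves all requests for $q$ in $[a,b]$, and it is cached at the end of rounds $a,\dots,b-1$. These groups of requests partition the stream.

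Let $t_1<\dots<t_n$ be the rounds in $[a,b]$ in which Algorithm 1 calls on $q$. Let $u$ be the largest index in $\{2,\dots,n\}$ such that the call at $t_{u-1}$ returned size at most $s_j$. Put $u=1$ if there is no such index.

If $u>1$, the response from $t_{u-1}$ was evicted before round $t_u$, and the accounts $w_j(q),\dots,w_m(q)$ were then zero. By (2), each of the first $u-1$ calls had deposited $\bar c(q)/s_j$ in these accounts. They drain at total rate at most $1$, so

$$(u-1)\,\bar c(q)\le s_j\sum_{t=a}^{b-1}\lambda_t.$$

By the choice of $u$, the calls at $t_u,\dots,t_{n-1}$ returned sizes above $s_j$. Hence all but at most $d_j(q)$ of the calls at $t_u,\dots,t_n$ are unlucky.

Now sum over the benchmark's calls. Its cached sizes total at most $L$ in every round, so

$$A\le L\Lambda+U+\sum_{\text{benchmark calls}}\bar c(q)\,d_j(q).\tag{7}$$

We have $d_j(q)\le(\kappa+1)/F_j(q)$ and $F_j(q)\ge\pi_k(q)\,\mu_{k,q}(s=s_j)$. By (1), a benchmark call to model $k$ therefore contributes to the last sum an expected amount of at most

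$$(\kappa+1)\,m\,\bar c(q)/\pi_k(q)=(\kappa+1)\,mK\,c_k(q).$$

By (5), $L\Lambda\le A/(1+\epsilon)\le(1-\epsilon/2)A$. Taking expectations in (7) and using (6) gives

$$\tfrac\epsilon4\,\mathbb EA\le(\kappa+1)\,mK\,\mathbb E[\mathsf{OPT}_L(\sigma)].\qquad\square$$

## C Proof of Theorem 2

We may assume that $M$ is an integer. Let $\theta=e^{-\epsilon^2L/(8B)}$ and $\gamma=\theta^m/8$. The queries are $1,\dots,M+1$, and query $i$ costs $\gamma^i$. All queries have the size distribution function $F(s_j)=\theta^{m-j}$.

**The stream.** Keep a stack $1,\dots,d$, initially empty. Let $a_i$ be the size of the response last served for $i$. Repeat the following.

- If $a_1+\dots+a_d\le M$, push the next query and request it.
- Otherwise *scan*: request $d,d-1,\dots$ until a miss occurs, popping each query that hits.

A scan always finds a miss. Otherwise all $d$ responses were cached when the scan began, although their sizes sum to more than $M$. Also $d\le M+1$ throughout. Thus a miss occurs at least once in every $2(M+1)$ rounds, and the cost tends to infinity uniformly over runs.

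A *visit* of $i$ is one stay of $i$ on the stack. Its requests are the opening request, some scan misses, and at most one final scan hit. During a visit, $a_1,\dots,a_{i-1}$ are constant and sum to at most $M$.

Let $n_i$ be the number of the policy's calls on $i$, and $V_i$ the number of visits of $i$. Between two visits there is a miss on a smaller index, so $V_i\le1+\sum_{i'<i}n_{i'}$. Since $\mathsf{cost}=\sum_i\gamma^in_i$, we get

$$\sum_i\gamma^iV_i\le2\gamma\,(1+\mathsf{cost}).\tag{8}$$

**The comparator.** Draw i.i.d. targets $J_i$, independent of the policy's run, with

$$\mathbb P(J_i=s_j)=\frac{s_j-s_{j-1}}{h\,s_j}.$$

For every possible size $a$, this gives $\mathbb E[J_i\mathbf 1(J_i\le a)]=a/h$. During a visit of $i$, put $Z_i=\sum_{i'<i}J_{i'}\mathbf 1(J_{i'}\le a_{i'})$.

After each request for $i$, the comparator keeps its own response $r$ to $i$ exactly when

$$\text{the visit continues},\qquad Z_i\le L-B,\qquad s(r)\le J_i\le a_i.$$

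If $i$ is the largest query it holds, it uses space at most $Z_i+B\le L$. Given the policy's run, the comparator is a randomized policy for the fixed stream $\sigma$. Its expected cost is therefore at least $\mathbb E[\mathsf{OPT}_L(\sigma)]$.

**The comparator's calls.** Condition on the policy's run, and fix a visit of $i$. Then $\mathbb EZ_i\le M/h\le(1-\epsilon)L$, while $L-B\ge(1-\epsilon/2)L$. By (4), $Z_i>L-B$ has probability at most $\theta$. In that case we charge one call for every request of the visit. All visits of $i$ together contain at most $2V_i+n_i$ requests.

If $Z_i\le L-B$, cut the visit after each request that leaves $a_i<J_i$. Within a piece, the comparator stops calling once it draws a size at most $J_i$. It therefore makes at most $1/F(J_i)\le\theta^{1-m}$ calls per piece in expectation.

The number of pieces is at most $2$ plus the number of the policy's calls in the visit that return a size below $J_i$. Over the whole run, given $J_i=s_j$, the expected number of such calls is $F(s_{j-1})\,\mathbb En_i\le\theta F(s_j)\,\mathbb En_i$. The comparator's expected number of calls on $i$ is thus at most

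$$\theta\,\mathbb E[2V_i+n_i]+2\theta^{1-m}\,\mathbb EV_i+\theta\,\mathbb En_i\le2\theta\,\mathbb En_i+4\theta^{1-m}\,\mathbb EV_i.$$

Multiply by $\gamma^i$, sum over $i$ and apply (8). This gives

$$\mathbb E[\mathsf{OPT}_L(\sigma)]\le3\theta\,\mathbb E[\mathsf{cost}]+\theta.$$

The theorem follows once $T$ is large enough that $\mathsf{cost}\ge1$. $\square$

## D Proof of Theorem 3

**The updates are well defined.** The map $\delta\mapsto\langle(f+\delta-g)_+\rangle$ is continuous, at most $1$ at zero, unbounded, and strictly increasing wherever it is positive. So $\delta$ in (3) exists, is unique, and is continuous in $g$. Since $f'(\varnothing)\le2$ and $g(\varnothing)\le1$, every step has $\delta\le3$.

A large enough price therefore moves all mass to $\varnothing$. Hence $\lambda_t$ exists, and by continuity the expected total size equals $M'$ whenever $\lambda_t>0$. A query that is never requested stays at $\varnothing$ with $\delta=0$. Sums over $q$ below range over the queries in $\sigma$, and we write $\mathsf{OPT}$ for $\mathsf{OPT}_L(\sigma)$.

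The next lemma is the main tool. It charges a comparator only for increases of its density, because discarding is free.

**Lemma 1.** *Starting from $f_0=2\cdot\mathbf 1_\varnothing$, perform steps with costs $g_i$, increments $\delta_i$ and results $f_i$. Let $N=\sum_i\delta_i$.*

*(a) We have $\sum_i\langle f_ig_i\rangle\le N+1/2$.*

*(b) Let $f^\star_0=0$. For $i\ge1$, let $f^\star_i\ge0$ satisfy $1-\xi\le\langle f^\star_i\rangle\le1$ and $f^\star_i-f^\star_{i-1}\le\delta^\star_i$ pointwise, where $\delta^\star_i\ge0$. Put $N^\star=\sum_i\delta^\star_i$. Then for every $\eta>0$,*

$$\sum_i\langle f^\star_ig_i\rangle\ge(1-\xi-\eta)N-N^\star/\eta.$$

*Proof.* By (3), $g_i\ge\delta_i-(f_i-f_{i-1})$, with equality wherever $f_i>0$. Therefore

$$\langle f_ig_i\rangle=\delta_i-\langle f_i(f_i-f_{i-1})\rangle\le\delta_i-\tfrac12\langle f_i^2\rangle+\tfrac12\langle f_{i-1}^2\rangle.$$

Summing proves (a), since $\langle f_0^2\rangle=2$ and $\langle f_i^2\rangle\ge1$.

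For (b), let $\phi(x,y)=(y-\eta x)_+^2/(2\eta)$ for $x,y\ge0$. Since $0\le\partial_y\phi\le y/\eta$, we have pointwise

$$\phi(f_{i-1},f^\star_i)-\phi(f_{i-1},f^\star_{i-1})\le\delta^\star_if^\star_i/\eta.$$

Also $y+\partial_x\phi=\min(y,\eta x)$ and $f_i-f_{i-1}\le\delta_i$, so

$$f^\star_i(f_i-f_{i-1})+\phi(f_i,f^\star_i)-\phi(f_{i-1},f^\star_i)=\int_{f_{i-1}}^{f_i}\min(f^\star_i,\eta x)\,dx\le\eta\,\delta_if_i.$$

Add the two inequalities, take means and sum over $i$. The potential starts at zero and is nonnegative, so

$$\sum_i\langle f^\star_i(f_i-f_{i-1})\rangle\le\eta N+N^\star/\eta.$$

Combining this with the lower bound on $g_i$ proves (b). $\square$

Fix an optimal policy for $\sigma$. For a query $q$, let $x^\star_i$ be the law of that policy's slot at the $i$-th step of $q$. The slot is read at lookup time for a service step, and at the end of the round for a storage step. Let $f^\star_i=x^\star_i/\rho_q$ for $i\ge1$.

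**Lemma 2.** *These densities satisfy the hypothesis of Lemma 1(b) with $\xi=0$ and totals $N^\star_q$ such that $\sum_q\bar c(q)N^\star_q\le6K\,\mathsf{OPT}$. Moreover, $\sum_q\bar c(q)\le K\,\mathsf{OPT}$. For any nonnegative prices with sum $\Lambda$,*

$$\sum_q\bar c(q)\sum_i\langle f^\star_ig_i\rangle\le\mathsf{OPT}+L\Lambda.\tag{9}$$

*Proof.* Let $z_{ik}$ be the probability of a call to model $k$ on $q$ between steps $i-1$ and $i$. Let $y_i$ be the probability that a response to $q$ is discarded in that period.

For $r\ne\varnothing$, the mass at $r$ increases by at most

$$\sum_kz_{ik}\mu_{k,q}(r)\le2\rho_q(r)\sum_kz_{ik}/\pi_k(q).$$

The mass at $\varnothing$ increases by at most $y_i=2\rho_q(\varnothing)y_i$. The initial empty slot has density at most $2$. So we may take

$$N^\star_q=2+2\sum_iy_i+2\sum_{i,k}z_{ik}/\pi_k(q).$$

Both $1$ and $\sum_iy_i$ are at most the expected number of calls on $q$, and hence at most $\sum_{i,k}z_{ik}/\pi_k(q)$. By (1), $\bar c(q)$ times this last sum is $K$ times the expected cost of the calls on $q$. This gives the first two claims.

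For (9), a service step contributes the loss of a hit or the least cost of a call. The storage step of round $t$ contributes at most $L\lambda_t$ over all queries. $\square$

**The cost of the densities.** Let $N_q$ be the sum of the increments of $q$. Put $\mathcal N=\sum_q\bar c(q)N_q$ and $\Lambda=\sum_t\lambda_t$. Let $\mathcal E$ be the sum of $\langle f_{q_t}\ell\rangle$ over all service steps, evaluated after the step. Lemma 1(a) gives

$$\mathcal E+M'\Lambda\le\mathcal N+K\,\mathsf{OPT}/2.\tag{10}$$

Lemma 1(b) with $\eta=\epsilon/6$, together with Lemma 2, gives

$$(1-\epsilon/6)\,\mathcal N\le L\Lambda+(1+36K/\epsilon)\,\mathsf{OPT}.$$

Since $L/M'\le1-\epsilon/3$, substituting (10) yields $\mathcal N\le228K\,\mathsf{OPT}/\epsilon^2$. Hence

$$\mathcal E+\mathcal N/2\le350K\,\mathsf{OPT}/\epsilon^2.\tag{11}$$

**An ideal process.** Give each query a state $X$, initially $\varnothing$, driven by its own independent randomness. In a step from $f$ to $f'$, keep $X$ with probability $\min(1,f'(X)/f(X))$. Otherwise draw from $\rho_q$ repeatedly, accepting $r$ with probability $(f'(r)-f(r))_+/\delta\le1$.

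Suppose $X$ has density $f$. It is dropped with probability $\alpha=\langle(f-f')_+\rangle=\langle(f'-f)_+\rangle$. The new state has density $\min(f,f')+(f'-f)_+=f'$. Each draw is accepted with probability $\alpha/\delta$, so the step uses at most $\delta$ draws in expectation.

A draw from $\rho_q$ is a fair coin followed, half the time, by a mixed call. All draws together therefore cost at most $\mathcal N/2$ in expectation.

**The actual cache (line 4).** Simulate each ideal process, but *stall* it whenever it needs a mixed call. A stalled query has an empty slot. In round $t$, first try to advance $q_t$ through its service step. There are three cases.

- The process reaches a state $r\ne\varnothing$. Serve $r$ from the cache.
- The process reaches $\varnothing$. Call the cheapest model and discard the result.
- The process is stalled. Make the mixed call it needs, serve the result, and feed it to the simulation.

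Then advance all simulations as far as possible, up to the storage step of round $t$. Cache the states of those that are up to date.

A nonempty state of an up-to-date simulation is the last response fed to it. That response has been cached since it was drawn, so it is available. Stalling changes when draws are made but leaves the law of the ideal process unchanged. The first two cases cost at most $\mathcal E$ in expectation, and the third at most $\mathcal N/2$.

If the cache would ever exceed $M$, empty it and use the cheapest model for the rest of the stream. The actual size never exceeds the total size of the ideal states. These states are independent across queries, because all densities are determined by $\sigma$. By (4) with $u=M'$ and $x=\epsilon L/2$, overflow occurs with probability at most $Te^{-\epsilon^2L/(14B)}$. It adds at most $T\max_t\min_kc_k(q_t)\le T\,\mathsf{OPT}$ to the cost. Together with (11), this proves the theorem. $\square$

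## E Proof of Theorem 4

Let $n=L/2$, $d=n/16$ and $W=n^22^n$, so that $M<L+d$. Each query in $[n]$ returns size $1$ with probability $1/W$, and size $2$ otherwise. There are also $2n$ filler queries, which always return size $1$.

**Tests.** For $Y\subseteq[n]$, the *test* $Y$ cycles $W$ times through the queries in $[n]\setminus Y$ and $|Y|+d$ fillers. Suppose $S\subseteq[n]$ is the set of queries cached at size $1$. Holding $S$ together with everything requested in the test takes space

$$|S|+2\,|[n]\setminus(Y\cup S)|+|Y|+d=L+d-|S\triangle Y|.\tag{12}$$

So if a policy with capacity $M$ has $S=Y$ throughout the test, it misses in each of the $W$ cycles.

**The stream.** By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ sets. Greedy packing gives a family $\mathcal F_1$ of $2^{n/8}$ subsets of $[n]$ at pairwise distance at least $n/4$. Let $\mathcal F_{i+1}$ be a uniformly random half of $\mathcal F_i$.

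The stream has stages $i=1,\dots,n/8$, and each stage has $n$ sweeps. A sweep of stage $i$ runs the test $Y$ for every $Y$ at distance at least $d$ from all members of $\mathcal F_i$. The total length is $2^{O(n)}$.

**The benchmark.** Choose $X\in\mathcal F_{n/8}$. For each query in $X$, keep the first response of size $1$ forever, and discard those of size $2$. Keep responses to other queries until the current test ends. By (12), this fits in capacity $L$.

There are at most $n^22^n/8$ tests, each with $n+d$ distinct queries. Hence every stream in the support has $\mathsf{OPT}_L(\sigma)\le nW+n^32^n\le2nW$.

**The online policy.** Define its *score* as $\mathsf{cost}/W$ plus the number of insertions into and removals from $S$. Each insertion requires a draw of size $1$, so $\mathbb E[\text{score}]\le3\,\mathbb E[\mathsf{cost}]/W$.

Consider a sweep that starts with $S$ at distance at least $d$ from all of $\mathcal F_i$. Either $S$ changes during the sweep, or the test $Y=S$ causes $W$ misses. In both cases the sweep scores at least $1$. Thus stage $i$ either scores at least $n$, or has a moment at which $S$ is within distance $d$ of a member of $\mathcal F_i$.

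Fix an odd $i$, and condition on everything through stage $i$. If that stage scored less than $n$, choose a member $X\in\mathcal F_i$ that $S$ approached. With probability $1/2$, $X\notin\mathcal F_{i+1}$. Then either stage $i+1$ scores at least $n$, or $S$ travels at least $n/4-2d=n/8$ to approach another member.

Each of the $n/16$ pairs of stages therefore scores at least $n/16$ in expectation. It follows that

$$\mathbb E[\mathsf{cost}]\ge\frac{Wn^2}{768}=\frac{L}{3072}\cdot2nW.$$

Some stream in the support attains this bound. $\square$

## F Proof of Theorem 5

The target in Algorithm 3 is the ideal process of Appendix D, run with the reference law $\hat\rho_e$ built from $\hat\nu_e$. This law is known, so the simulation needs no calls. Overflow is handled as in Appendix D.

Draw all calibration samples in advance. Given them, all epochs, prices and densities are determined, and the targets are independent across queries. The overflow term is therefore unchanged, and it remains to bound the cost without overflow.

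Let $\eta=\epsilon/18$ and $D=\lceil\log_2(8/\eta)\rceil$. Fix a query $q$. Let $E$ be its last started epoch, and $N_q$ the sum of its increments over all epochs.

**Early epochs are negligible.** A round adds at most $6$ to the increments of $q$, so those of epoch $e$ total at most $2n_e$. If $E\ge2$, then $N_q\ge n_{E-1}$. Hence, when $E>D$, the epochs before the last $D$ contribute at most $4n_{E-D}\le\eta N_q$. Each of them contributes at least $8$, so $E\le D+\eta N_q$. Applying Lemma 1(a) in each epoch gives

$$\sum_i\langle f_ig_i\rangle\le(1+\eta)N_q+D,\tag{13}$$

where each mean is taken under the reference law of its epoch.

**The benchmark under an estimated law.** Let $G_e$ be the set of types $r$ with $\hat\nu_e(r)<\nu_q(r)/2$. Put $\Gamma_q=\sum_{e\ge1}n_e\nu_q(G_e)$. The Chernoff bound and the doubling of $n_e$ give

$$\mathbb E\Gamma_q\le\sum_r\sum_en_e\nu_q(r)\exp\big(-n_e\nu_q(r)/8\big)\le2R\int_0^\infty\exp(-x/8)\,dx=16R.$$

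In epoch $e$, remove the types in $G_e$ from the laws $x^\star_i$ of Lemma 2, and take densities with respect to $\hat\rho_e$. Since $x^\star_i\le N^\star_q\rho_q$, the removed mass is at most $\xi=N^\star_q\nu_q(G_e)/2$. Outside $G_e$ we have $\hat\rho_e\ge\rho_q/2$. So the first density and all later increases are bounded by amounts that total at most $2N^\star_q$.

Apply Lemma 1(b) to each of the last $D$ epochs, or to all epochs if $E\le D$. Summing gives

$$(1-2\eta)N_q\le\sum_i\mathbb E_{x^\star_i}[g_i]+\big(2D/\eta+\Gamma_q\big)N^\star_q.\tag{14}$$

**Summing over queries.** Let $\mathcal N$, $\mathcal E$ and $\Lambda$ now denote the expectations of the quantities in Appendix D. The numbers $N^\star_q$ are deterministic. By (13), (14) and Lemma 2,

$$\mathcal E+M'\Lambda\le(1+\eta)\mathcal N+DK\,\mathsf{OPT},$$

$$(1-2\eta)\mathcal N\le L\Lambda+\big(1+6K(2D/\eta+16R)\big)\mathsf{OPT}.$$

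We have $L/M'\le1-\epsilon/3$ and $(1-2\eta)-(1-\epsilon/3)(1+\eta)\ge\epsilon/6$. Therefore

$$\mathcal N+\mathcal E=O\big(KR\,\epsilon^{-2}\ln(2/\epsilon)\big)\,\mathsf{OPT}.\tag{15}$$

**The actual cost.** Hits, and calls made at target $\varnothing$, cost at most $\mathcal E$ in expectation. In one step, the target moves to a type $r\ne\varnothing$ with probability at most $\delta\hat\nu_e(r)/2$. Each such move causes at most $1/\nu_q(r)$ mixed calls in expectation. Including calibration, and given the samples, the expected number of mixed calls in epoch $e$ is at most

$$n_e\Big(1+\sum_r\frac{\hat\nu_e(r)}{\nu_q(r)}\Big).$$

The bracket has mean at most $1+R$ and is independent of whether epoch $e$ starts. Also $\sum_{e\le E}n_e\le4N_q+16$. Thus all mixed calls cost at most $(1+R)(4\mathcal N+16K\,\mathsf{OPT})$ in expectation. Combining this with (15) completes the proof. $\square$
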